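\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\begin{center}
{\Large\textbf{The Worst-Case Cost of Bayesian Inference for a Partially Observed Stochastic Volterra Equation under the Exponential Time Hypothesis}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article studies how the cost of Bayesian parameter inference for a partially observed stochastic Volterra equation (SVE) depends on the number $T$ of observations. For fixed data, Jasra, Ruzayqat and Wu obtained a mean square error (MSE) of $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-4/(2H+1)})$. Assuming the randomized exponential time hypothesis, we show that no algorithm satisfies such a bound for all data sets with a constant that is polynomial in $T$. The example is a scalar SVE with additive noise, no drift and kernel $t^H$, for any rational $H\in(0,1/2)$. It has one unknown parameter and a fixed observation density whose logarithm is bounded and Lipschitz. Its posterior mean cannot be estimated to any fixed non-trivial accuracy at worst-case cost $\exp\{(\log T)^{3-\delta}\}$, for any $\delta>0$. The exponent $3$ is sharp: for the same model we achieve an MSE of $\epsilon^2$ at cost $\exp\{C(\log T)^3\}+T^C\epsilon^{-2}$. In the Markovian case $H=0$ the cost is polynomial.
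\end{abstract}

\section{Introduction}

Stochastic Volterra equations (SVEs) describe latent processes that remember their past, the volatility of an asset being the best known example. Given noisy observations at times $1,\dots,T$ and a prior on the parameters, one wants to compute posterior expectations. The standard methods are more expensive for SVEs than for diffusions, because each step depends on the whole path. We ask how much of this extra expense is unavoidable.

Jasra, Ruzayqat and Wu \cite{jrw} treat the kernel $t^H$ with $0\le H<1/2$. They combine the Euler scheme of \cite{richard} with particle Markov chain Monte Carlo (MCMC) \cite{andrieu} and its multilevel version \cite{jklz}. For $H>0$ and under assumptions, their method has a mean square error (MSE) of $\mathcal{O}(\epsilon^2)$ at cost $C(T)\epsilon^{-4/(2H+1)}$. The data are fixed in that analysis, and $C(T)$ is not quantified. For a scalar Markovian signal one can often filter on a grid at a cost polynomial in $T$, so one might hope that a better algorithm would make $C(T)$ polynomial for SVEs too.

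The memory of a power kernel can be compressed into a few exponentials \cite{bm}, which leads to Markovian approximations of SVEs \cite{aje,bb}. The resources needed to predict long-memory sequences are studied in \cite{song}, and quasi-polynomial algorithms for spin chains with power-law interactions are given in \cite{achutha}. Lower bounds for rough volatility models such as \cite{ns} concern the strong approximation of paths. Approximate inference in Bayesian networks is NP-hard \cite{dl}, but there the network is part of the input. We know of no earlier superpolynomial lower bound, valid for all algorithms, for inference in a fixed partially observed SVE.

We prove such a bound and show that it is nearly attained. The signal is $V_t=\theta\int_0^t(t-s)^HdW_s$, with $H\in(0,1/2)$ rational, and the observation density is fixed, smooth, and bounded above and below. Under the randomized exponential time hypothesis (ETH), the posterior mean of $\theta$ cannot be estimated to any fixed non-trivial accuracy at cost $\exp\{(\log T)^3/(\log\log T)^a\}$, for a certain constant $a$. Conversely, cost $\exp\{C(\log T)^3\}+T^C\epsilon^{-2}$ is enough for an MSE of $\epsilon^2$, and polynomial cost is enough when $H=0$. The lower bound concerns worst-case data. It makes no claim about data drawn from the model, or about the mean-reverting square-root equation that is simulated in \cite{jrw}.

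The proof rests on a fact about the interaction $|s-t|^{-3-2H}$, which appears in the inverse covariance of $V$. By choosing only one-site potentials on $T$ sites, one can make this interaction imitate an arbitrary quadratic form in about $(\log T)^2$ variables of about $\log T$ bits each. Several ingredients have precedents. Vanishing moments are used to localize a singular kernel in \cite{bcr}, and one spin system is made to imitate another in \cite{dc}. Packing Boolean variables into large alphabets is standard in lower bounds under ETH; see \cite{marx}. Our use of logarithmically many length scales is analogous to the quasi-polynomial lower bound for the hyperbolic plane in \cite{kb}.

The remainder of the article has two sections. Section \ref{sec:model} specifies the model and the measure of cost. Section \ref{sec:alg} presents the algorithm and both bounds. All proofs are in the appendix.

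\section{Model}\label{sec:model}

Fix $H\in[0,1/2)$ and a one-dimensional Brownian motion $W$. Let
\begin{equation}\label{eq:sve}
V_t=\theta Z_t,\qquad Z_t=\int_0^tK(t-s)\,dW_s,\qquad K(t)=t^H\mathbf{1}_{\{t>0\}}.
\end{equation}
The parameter $\theta$ is independent of $W$ and has the uniform prior on $\Theta=[1/2,1]$.

\subsection{State-Space Model}

Given $\theta$ and $V$, the observations $Y_1,\dots,Y_T\in\mathsf{Y}$ are independent with densities $g(\cdot|V_t)$. Posterior expectations are
$$
\E_\pi[\varphi(\theta,V_{1:T})]=\frac{\E[\varphi(\theta,V_{1:T})\prod_{t=1}^Tg(y_t|V_t)]}{\E[\prod_{t=1}^Tg(y_t|V_t)]}.
$$
For the lower bound we take $\mathsf{Y}=[0,1]^2$ and
\begin{equation}\label{eq:g}
g(y|v)=\frac{\exp\{\cos(\omega v-2\pi\vartheta)\}}{\int_0^1\exp\{\cos(2\pi u)\}\,du},\qquad y=(\omega,\vartheta).
\end{equation}
Thus one records a uniformly distributed frequency $\omega$, together with the phase $\omega V_t$ corrupted by von Mises noise.

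\subsection{Discretization and Cost}

The analysis in \cite{jrw} allows a generic SVE. Of the model it requires a Lipschitz likelihood that is bounded above and below, and a strong rate for the Euler scheme. Our example has both. Indeed, at its grid points the Euler scheme for \eqref{eq:sve} with step $\Delta$ has MSE at most
$$
\int_0^\infty\{K(u+\Delta)-K(u)\}^2du=C\Delta^{2H+1},
$$
which is the rate used in \cite{jrw}.

In the lower bound, an algorithm is any randomized Turing machine. It receives $y_{1:T}$, with all coordinates integer multiples of $T^{-2}$, and its cost is its expected running time. In the upper bound we count arithmetic operations, function evaluations and draws of scalar random variables, as is usual for Monte Carlo methods. We also give an upper bound in bit operations, so that the two results can be compared directly.

\section{Algorithms and Analysis}\label{sec:alg}

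\subsection{Finite-State Approximation}

Let $T\ge2$. For $H>0$, Lemma \ref{lem:soe} provides $\ell\le C(\log T)^2$ distinct rates $\xi_j\ge0$ and weights $b_j$ with
\begin{equation}\label{eq:soe}
\sup_{0<t\le T}\Big|K(t)-\sum_{j=1}^\ell b_je^{-\xi_jt}\Big|\le T^{-4},\qquad \sum_{j=1}^\ell|b_j|\le T^C.
\end{equation}
For $H=0$ take $\ell=1$, $\xi_1=0$ and $b_1=1$. The vector $X_t$ with entries $\int_0^te^{-\xi_j(t-s)}dW_s$ satisfies
$$
X_t=\mathsf{D}X_{t-1}+\mathsf{R}\eta_t.
$$
Here $\mathsf{D}=\mathrm{diag}(e^{-\xi_j})$, the matrix $\mathsf{R}$ is the symmetric square root of the covariance of $X_1$, and the $\eta_t$ are independent standard Gaussian vectors.

Fix a mesh $\delta=T^{-C}$, with $C$ a large integer. Let $\bar\theta$ be $\theta$ rounded to $\delta\mathbb{Z}$. Let $\bar\eta_t$ be $\eta_t$ with each entry clipped to $[-T,T]$ and then rounded. Starting from $\bar X_0=0$, let $\bar X_t$ be the rounding of $\mathsf{D}\bar X_{t-1}+\mathsf{R}\bar\eta_t$, and put $\bar V_t=\bar\theta\,b^\top\bar X_t$. The pair $(\bar\theta,\bar X_t)$ is a finite Markov chain.

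\subsection{Estimator}

Let $\mathbb{Q}$ be the probability measure with density proportional to $\prod_tg(y_t|\bar V_t)$ with respect to the prior law $\mathbb{P}$ of $(\theta,W)$. Algorithm \ref{alg:is} uses $\mathbb{Q}$ as an importance sampling proposal.

\begin{algorithm}[h]
\caption{Importance Sampling from the Finite-State Posterior}\label{alg:is}
\begin{enumerate}
\item Input: data $y_{1:T}$, a function $\varphi$ and a sample size $n$.
\item Tabulate: run the backward recursion for the chain $(\bar\theta,\bar X_t)$. Store the cumulative probabilities, under $\mathbb{Q}$, of $\bar\theta$ and of $\bar\eta_t$ given $(\bar\theta,\bar X_{t-1})$.
\item Sample, independently $n$ times: draw $(\bar\theta,\bar\eta_{1:T})$ from the tables, draw $(\theta,\eta_{1:T})$ from the prior given these rounded values, and draw $Z_{1:T}$ from its Gaussian law given $\eta_{1:T}$. Compute $\varpi=\prod_tg(y_t|V_t)/g(y_t|\bar V_t)$.
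\item Output: the average of the values $\varphi(\theta,V_{1:T})$, with weights proportional to $\varpi$.
\end{enumerate}
\end{algorithm}

\subsection{Mathematical Analysis}

The upper bound uses the first assumption below and the lower bound uses the second.

\begin{assumption}\label{ass:g}
There is a $C_g<\infty$ such that $|\log g(y|v)|\le C_g$ and $|\log g(y|v)-\log g(y|v')|\le C_g|v-v'|$ for all $y,v,v'$.
\end{assumption}

\begin{assumption}[Randomized ETH]\label{ass:eth}
There is a $c>0$ such that no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulae with $N$ clauses in time $\mathcal{O}(2^{cN})$.
\end{assumption}

The density \eqref{eq:g} satisfies Assumption \ref{ass:g}. Assumption \ref{ass:eth} is a standard conjecture in complexity theory. It is often stated with the number of variables in place of $N$, and the two forms are equivalent \cite{ipz,dell}. Our main result is proved in Appendix \ref{app:lower}.

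\begin{prop}\label{prop:lower}
Suppose that Assumption \ref{ass:eth} holds. Let $H\in(0,1/2)$ be rational and let $g$ be given by \eqref{eq:g}. There is an $a<\infty$ such that, for every $\epsilon\in(0,1/4)$, no algorithm of cost
$$
\mathcal{O}\Big(\exp\Big\{\frac{(\log T)^3}{(\log\log T)^a}\Big\}\Big)
$$
estimates $\E_\pi[\theta]$ with MSE at most $\epsilon^2$ for all $T$ and all data $y_{1:T}$.
\end{prop}

The upper bound is proved in Appendix \ref{app:upper}.

\begin{prop}\label{prop:upper}
Let $H\in[0,1/2)$ and suppose that Assumption \ref{ass:g} holds. There is a $C<\infty$ such that the following statements hold for all $T\ge2$ and all data.
\begin{enumerate}
\item For measurable $|\varphi|\le1$ and $\epsilon\in(0,1)$, Algorithm \ref{alg:is} with a suitable $n=\mathcal{O}(\epsilon^{-2})$ has MSE at most $\epsilon^2$ and cost at most $\exp\{C(\log T)^3\}+T^C\epsilon^{-2}$.
\item For rational $H$ and the density \eqref{eq:g}, one can compute $\E_\pi[\theta]$ deterministically to within $C/T$ in $\exp\{C(\log T)^3\}$ bit operations.
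\end{enumerate}
If $H=0$, then $\exp\{C(\log T)^3\}$ can be replaced by $T^C$ in both statements.
\end{prop}

Together these results determine how far the constant in \cite{jrw} can be improved for this model. Under ETH, in any cost bound of the form $C(T)\epsilon^{-b}$ that holds for all data, $C(T)$ cannot be $\mathcal{O}(\exp\{(\log T)^{3-\delta}\})$ for any $\delta>0$. This is so for every exponent $b$, and for every choice of discretization, coupling, particle filter or proposal. On the other hand, $C(T)=\exp\{C(\log T)^3\}$ is attained with $b=2$, where the exponent $2$ relies on exact Gaussian simulation. The threshold $1/4$ is also sharp, since the constant estimate $3/4$ always has error at most $1/4$.

The three factors of $\log T$ have separate origins. The memory of the process acts on about $\log T$ time scales. Each scale can carry about $\log T$ numbers, and each number has about $\log T$ bits. The upper bound records all of this information. The lower bound shows that suitable data can make use of nearly all of it. These data sets are very long, and the result is an asymptotic one.

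\appendix

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Fix a 3-CNF formula $\Phi$ with a large number $N$ of clauses. We construct data whose posterior mean decides whether $\Phi$ is satisfiable. Lemma \ref{lem:pack} expresses $\Phi$ through a quadratic form in few variables. Lemmata \ref{lem:charge}--\ref{lem:pure} replace this form by a pure power-law interaction. Lemmata \ref{lem:prec} and \ref{lem:site} find that interaction in the law of $Z$, and self-similarity then yields the data.

Throughout, $\alpha=3+2H\in(3,4)$. The constants $c,C>0$ depend only on $H$ and may change from line to line. A quantity is \emph{moderate} if its modulus is at most $\exp\{N^{1/3}(\log N)^C\}$. When a parameter is chosen ``large'' without further specification, a fixed power of the product of the moderate bounds already introduced will do. There are boundedly many such choices, so these parameters are moderate.

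An \emph{energy} is a function
$$
\En(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_{i=1}^nU_i(x_i),\qquad x\in\mathsf{S}_1\times\dots\times\mathsf{S}_n,
$$
where $0\in\mathsf{S}_i\subseteq\{0,\dots,q\}$ and $U_i(0)=0$. We call the $J_{ij}$ couplings. An energy is an \emph{encoding} if $n$, $q$, the couplings and the values of the $U_i$ are moderate, and
$$
\Phi\text{ satisfiable}\ \Rightarrow\ \min\En\le-1,\qquad
\Phi\text{ unsatisfiable}\ \Rightarrow\ \En(x)\ge1\text{ for all }x\ne0.
$$
Two rules follow at once from the definition.
\begin{itemize}
\item[(R1)] If each coupling and each $U_i(x_i)$ with $x_i\neq0$ is changed by at most $(2nq)^{-2}$, then twice the new energy is an encoding.
\item[(R2)] Replace each variable of an encoding $\En$ by one or more copies with the same range. Call a configuration \emph{tied} if the copies of each variable agree. Let $\En'$ be an energy that equals $\En$ on tied configurations. Let $\mathcal{T}$ be a quadratic form that vanishes on tied configurations and is at least $1+\max|\En'|$ on all others. Then $\En'+\mathcal{T}$ is an encoding, provided that its size and coefficients are moderate.
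\end{itemize}
To \emph{tie} two copies $x,x'$ means to put the term $(1+\max|\En'|)(x-x')^2$ in $\mathcal{T}$. Rule (R2) applies when the ties connect all copies of each variable.

\begin{lem}\label{lem:pack}
There is an encoding with $\mathcal{O}(N^{2/3}\log N)$ variables in which $q$ and all coefficients are at most $\exp\{CN^{1/3}\}$ in modulus.
\end{lem}

\begin{proof}
List the $3N$ occurrences of literals clause by clause. Sort the list by the name of the Boolean variable, using binary radix sort. This produces $\mathcal{O}(\log N)$ lists. Each arises from the previous one by moving a subsequence to the front, keeping the order within it and within its complement. Cut each list into consecutive blocks of $b=3\lceil N^{1/3}\rceil$ entries, the last possibly shorter. A block becomes at most two runs in the next list, so it meets at most four blocks there.

Give each block a variable $x_i\in\{1,\dots,2^b\}$ that codes truth values for its entries. Require that blocks of the first list satisfy their clauses, that intersecting blocks of consecutive lists agree, and that neighbouring occurrences of a Boolean variable in the last list are consistent. Requirements on a single block restrict its range. The others are constraints on pairs. Include a constraint, possibly trivial, for every two neighbouring blocks of the last list. There are $\mathcal{O}(N^{2/3}\log N)$ constraints, their graph is connected, and they can all be met if and only if $\Phi$ is satisfiable.

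For each constraint $e=(i,j)$, add a variable $z_e$ whose range consists of the numbers $x_i+(2^b+1)x_j$ for the allowed pairs $(x_i,x_j)$. Add $0$ to every range, and set
$$
\En=2\sum_{e=(i,j)}\{z_e-x_i-(2^b+1)x_j\}^2-\mathbf{1}_{\{x_1\ne0\}}.
$$
If the term for $e$ vanishes, then either its three variables are zero, or they are all non-zero and the constraint holds. By connectedness, a non-zero configuration with vanishing sum gives a satisfying assignment. Conversely, a satisfying assignment gives $\En=-1$. If the sum does not vanish, then $\En\ge1$.
\end{proof}

All measures below are signed and finitely supported. For disjointly supported $\mu,\mu'$ put
$$
I(\mu,\mu')=\sum_{s,t}\mu(s)\mu'(t)|s-t|^{-\alpha},\qquad \hat\mu(\xi)=\sum_s\mu(s)e^{\xi s}.
$$
To \emph{rescale} a measure by $r$ means to multiply its positions by $r$ and its masses by $r^{\alpha/2}$. This preserves $I$. If $\mu$ lies to the left of $\mu'$, then
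\begin{equation}\label{eq:laplace}
I(\mu,\mu')=\frac1{\Gamma(\alpha)}\int_0^\infty\hat\mu(\xi)\hat\mu'(-\xi)\xi^{\alpha-1}d\xi.
\end{equation}
A matrix $A$ has \emph{bandwidth} $m$ if $A_{ij}=0$ for $|i-j|>m$. The next lemma is the main step. It shows that replacing point masses by small clusters can add an arbitrary band matrix to their interaction.

\begin{lem}\label{lem:charge}
There is a constant $C_0$ with the following property. Let $m\in\mathbb{N}$ and $\Lambda\ge1$, and let $M\ge C_0(m\log M+\log\Lambda)$ be a positive even integer. Put $h=M^{-3}$ and
$$
\partial=(\delta_h-\delta_{-h})/(2h),\qquad \chi=\partial^{*M}*\varrho,
$$
where $\varrho$ is any symmetric probability measure on $[-Mh,Mh]$. Let $|c_1|,\dots,|c_n|\le1$, and let $A$ have bandwidth $m$ and entries bounded by $\Lambda$. Then there are measures $\lambda_i$ on $h\mathbb{Z}\cap[-Mh,Mh]$, of total variation at most $M^{CM}$, such that the measures $\mu_i=\delta_i*(c_i\delta_0+\chi*\lambda_i)$ satisfy
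$$
|I(\mu_i,\mu_j)-c_ic_j(j-i)^{-\alpha}-A_{ij}|\le(4/5)^M\qquad\text{for all }i<j.
$$
\end{lem}

\begin{proof}
Put $D=2m$ and $\beta=2M+\alpha$. The letter $G$ denotes bounds of the form $M^{CD}$. We take $C_0$ so large that $3D\le M$, and that $\Lambda$ and the finitely many bounds $G$ below are at most $1.01^M$. All polynomials have degree at most $3D$. We write $\|u\|$ for the sum of the moduli of the coefficients of $u$; this norm is submultiplicative.

Let $S(\xi)=\hat\partial(\xi)=\sinh(h\xi)/h$ and $w(\xi)=S(\xi)^{2M}\hat\varrho(\xi)^2|\xi|^{\alpha-1}/\Gamma(\beta)$. For $k\ge1$ define
$$
B_k(u,v)=k^\beta\int_0^\infty u(S(\xi))\,v(-S(\xi))\,w(\xi)e^{-k\xi}d\xi.
$$
By \eqref{eq:laplace}, with powers in $u(\partial)$ understood as convolutions,
$$
I\big(\chi*u(\partial),\,\delta_k*\chi*v(\partial)\big)=\frac{\Gamma(\beta)}{\Gamma(\alpha)}k^{-\beta}B_k(u,v).
$$
For $\xi\ge0$ we have $\xi\le S(\xi)\le\xi e^{h\xi}$ and $1\le\hat\varrho(\xi)\le e^{Mh\xi}$. The integrals are therefore bounded by Gamma integrals with rate $k-6Mh$. Since $(1-6Mh)^{-CM}$ is bounded, we obtain, for all $k\ge1$,
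\begin{equation}\label{eq:Bbound}
|B_k(u,v)|\le G\|u\|\|v\|,\qquad |I(\delta_{\pm k},\chi*u(\partial))|\le G\|u\|\,\Gamma(M+\alpha)k^{-M-\alpha}.
\end{equation}

\emph{Step 1: a cluster that does not interact with its nearby translates.}
There is a non-zero polynomial $R$ of degree at most $D$ with
$$
\int_0^\infty R(S(\xi)^2)w(\xi)e^{-k\xi}d\xi=0,\qquad k=1,\dots,D.
$$
Suppose that $R(S^2)$ changes sign on $(0,\infty)$ at fewer than $D$ points $\xi_l$. Then $e^{-\xi}\prod_l(e^{-\xi}-e^{-\xi_l})$ is a combination of $e^{-\xi},\dots,e^{-D\xi}$ whose product with $R(S^2)$ has constant sign, which is impossible. Hence $R$ has $D$ positive roots $\zeta_l^2$, with $\zeta_l>0$. Put $\psi(s)=\prod_l(s-\zeta_l)/(1+\zeta_l)$. As $\psi(s)\psi(-s)$ is a multiple of $R(s^2)$,
$$
\|\psi\|\le1,\qquad B_k(\psi,\psi)=0\quad(1\le k\le D).
$$

\emph{Step 2: linear control of the interactions.}
We claim that the map
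$$
\mathcal{L}u=\big(B_k(u,\psi),\,B_k(\psi,u)\big)_{1\le k\le D}
$$
has a linear right inverse of norm at most $G$. Factors depending on the dimension can be absorbed into $G$. By duality, it therefore suffices to find, for each $(a,a')\in\mathbb{R}^{2D}$ of maximum norm one, a polynomial with $\|u\|\le1$ and $(a,a')\cdot\mathcal{L}u\ge1/G$. Now
\begin{equation}\label{eq:dual}
(a,a')\cdot\mathcal{L}u=\int_{\mathbb{R}}u(S(\xi))\,\psi(-S(\xi))\,E(\xi)w(\xi)\,d\xi,
\end{equation}
where $E(\xi)=\sum_ka_kk^\beta e^{-k\xi}$ for $\xi>0$ and $E(\xi)=\sum_ka'_kk^\beta e^{k\xi}$ for $\xi<0$. The function $E$ changes sign at most $2D$ times. Let $s_l$ be the values of $S$ at these points, and take
$$
u(s)=\pm\psi(-s)\prod_l\frac{s-s_l}{1+|s_l|},
$$
with the sign that makes the integrand in \eqref{eq:dual} non-negative. Then $\|u\|\le1$.

Suppose that $|a_k|=1$. The case $|a'_k|=1$ is treated in the same way on the negative axis. On the interval $[\beta/k,\beta/k+1]$ write $E(\xi)=k^\beta e^{-\beta}\tilde E(z)$, where $z=e^{\beta/k-\xi}$. On this interval, Stirling's formula gives
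$$
k^\beta e^{-\beta}w(\xi)\ge\beta^{\beta-1}e^{-\beta}/\Gamma(\beta)\ge c\beta^{-1/2}.
$$
The polynomial $\tilde E$ has degree at most $D$ and a coefficient of modulus one. Hence $\tilde E(z)=\tilde c\prod_l(z-z_l)/(1+|z_l|)$, with $z_l\in\mathbb{C}$ and $|\tilde c|\ge\|\tilde E\|\ge1$.

On the interval, the integrand is thus at least $c\beta^{-1/2}$ times a product of at most $5D$ factors $|f(\xi)-\zeta|/(1+|\zeta|)$, where $f$ is $\pm S$ or $z$. In each case $f$ is monotone, $|f'|\ge1/e$ and $|f|\le CM$. So $|f-\zeta|\ge1/(60D)$ outside a set of length $1/(10D)$. Outside that set the factor is at least $c/(DM)$, because $1+|\zeta|\le1+|f|+|f-\zeta|$. All these bounds hold simultaneously on a set of length at least $1/2$, which proves the claim.

\emph{Step 3: the nonlinear correction.}
For an array $a=(a_{i,k})_{i\le n,k\le D}$, use the right inverse to define polynomials $u_i$ with
$$
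B_k(u_i,\psi)=a_{i,k},\qquad B_k(\psi,u_i)=0\qquad(1\le k\le D).
$$
Set $\lambda_i=\kappa(\psi+u_i)(\partial)$, where $\kappa^2=\Gamma(\alpha)(3m/2)^\beta/\Gamma(\beta)$. With $\gamma_k=\{3m/(2k)\}^\beta$,
\begin{equation}\label{eq:expand}
I(\mu_i,\mu_{i+k})=c_ic_{i+k}k^{-\alpha}+\gamma_kB_k(\psi+u_i,\psi+u_{i+k})+X_{i,k}.
\end{equation}
The term $X_{i,k}$ collects the two interactions between a point mass and a cluster, and is linear in $(\psi+u_i,\psi+u_{i+k})$. Its norm as a linear functional is at most $G2^{-M}\gamma_k^{1/2}$, by \eqref{eq:Bbound} and the bound $\Gamma(M+\alpha)/\Gamma(\beta)^{1/2}\le M^C2^{-M}$.

For $k\le D$, the last two terms of \eqref{eq:expand} sum to $A_{i,i+k}$ exactly when
\begin{equation}\label{eq:fixed}
a_{i,k}=\gamma_k^{-1}(A_{i,i+k}-X_{i,k})-B_k(u_i,u_{i+k}).
\end{equation}
We set $a_{i,k}=0$ if $i+k>n$. Since $A$ has bandwidth $m$, we have $\gamma_k^{-1}|A_{i,i+k}|\le(2/3)^\beta\Lambda$. Also $2^{-M}\gamma_k^{-1/2}\le C(2/3)^M$ for $k\le2m$. On the cube $\max|a_{i,k}|\le(3/4)^M$ we have $\|u_i\|\le1$, and the right side of \eqref{eq:fixed} is bounded by
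$$
(2/3)^\beta\Lambda+G(2/3)^M+G(3/4)^{2M}\le(3/4)^M.
$$
Its Lipschitz constant in the maximum norm is at most $G(3/4)^M\le1/2$. So \eqref{eq:fixed} has a solution, and the required identity holds without error for $k\le D$.

For $k>D$ we have $\gamma_k\le(3/4)^{2M}$, so the last two terms of \eqref{eq:expand} total at most $(3/4)^M$ in modulus. Finally, $\lambda_i$ has total variation at most $2\kappa h^{-3D}\le M^{CM}$.
\end{proof}

We use Lemma \ref{lem:charge} twice. The first use superposes $m$ length scales, each of which carries $m-1$ variables.

\begin{lem}\label{lem:layers}
There is an encoding with $J_{ij}=c_ic_j|i-j|^{-\alpha}+A_{ij}$, where the $c_i$ are moderate and $A$ has bandwidth $m=\mathcal{O}(N^{1/3}\sqrt{\log N})$.
\end{lem}

\begin{proof}
Add variables with range $\{0\}$ to the encoding of Lemma \ref{lem:pack}, so that it has $d=m(m-1)$ variables with $m$ as stated. Name them $(k,a)$, for $1\le k\le m$ and $1\le a<m$. Let $M=2\lceil N^{1/3}(\log N)^2\rceil$ and $r=M^{C_1}$, where $C_1\ge3$ is an integer constant fixed below. Note that $m\log M=o(M)$.

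\emph{Step 1: layers.}
Layer $k$ has a node with index $j$ at each point $jr^k$ of $[0,d^2mr^m]$. If $j\equiv a\pmod m$ with $1\le a<m$, this node is a copy of $(k,a)$. Put the one-site term of $(k,a)$ on node $a$ of layer $k$. Put the coupling of $(k,a)$ and $(k,a')$ on nodes $a$ and $a'$ of that layer.

Next, number the pairs $\{(k,a),(k',a')\}$ with $k\ne k'$ by $e=1,2,\dots$. At the point $emr^m$, every layer has a node whose index is divisible by $m$. For the $e$-th pair, let these nodes in layers $k$ and $k'$ be copies of $(k,a)$ and $(k',a')$, and put the coupling of the pair on them. All remaining nodes of layer $k$ are copies of $(k,1)$. Tie any two copies of a variable whose indices differ by at most $m$.

By (R2) this is an encoding. Its couplings within layer $k$ form a matrix $A^{(k)}$ of bandwidth $m$, with entries at most $\exp\{CN^{1/3}\}$ in modulus. All other couplings, which we call vertical, join nodes at the same point. The number of nodes is $e^{o(M)}$.

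\emph{Step 2: separation in frequency.}
Apply Lemma \ref{lem:charge} to $A^{(k)}$ with all $c_i=0$. Take $\varrho$ to be the $M$-fold convolution of the uniform law on $r^{-k}\mathbb{Z}\cap[-h,h]$, and rescale the resulting measures by $r^k$. Since $b_k=hr^k$ is an integer, this gives measures $\mu_{k,j}$ on $\mathbb{Z}$, supported within $r^k/4$ of $jr^k$. Their interactions within the layer equal $A^{(k)}$ up to $(4/5)^M$.

Write $\mathcal{F}\mu(\omega)=\sum_s\mu(s)e^{\mathrm{i}\omega s}$ for $|\omega|\le\pi$. After the dilation, each factor $\partial$ contributes $|\sin(b_k\omega)|/h$ to the modulus. Each uniform law contributes a normalized Dirichlet kernel, which is bounded by $\min\{1,2/(b_k|\omega|)\}$. Therefore
$$
|\mathcal{F}\mu_{k,j}(\omega)|\le r^{2m}M^{CM}\min\Big\{b_k|\omega|,\frac2{b_k|\omega|}\Big\}^M,
$$
with $C$ independent of $C_1$. Taking $C_1\ge2C+3$, we find for $k<k'$ that
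$$
\sup_\omega|\mathcal{F}\mu_{k,j}(\omega)\,\mathcal{F}\mu_{k',j'}(\omega)|\le r^{4m}M^{2CM}(2/r)^M\le M^{-M}.
$$
Translate layer $k$ by $(k-1)/m$, so that all supports become disjoint. Layers $k<k'$ then interact through the convolution kernel $l\mapsto|l+(k'-k)/m|^{-\alpha}$ on $\mathbb{Z}$, whose sum is at most $Cm^\alpha$. By Parseval's identity, the interaction $I$ between nodes of different layers is at most $Cm^\alpha M^{-M}$ in modulus.

These errors are within the tolerance of (R1). After multiplying the measures by $\sqrt2$, we have an encoding whose couplings are the interactions $I$ of all pairs of nodes, plus vertical couplings.

\emph{Step 3: return to single sites.}
Rescale by $m$, so that each layer occupies its own residue class modulo $m$. The \emph{track} of a node of layer $k$ consists of the sites of that class within $mr^k/4$ of the node. The tracks are disjoint. Put a copy of the node's variable on each site $i$ of its track, and let $c_i$ be the mass of its measure at $i$. Unused sites between the tracks have range $\{0\}$ and $c_i=0$.

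On tied configurations, $\sum_{i<j}c_ic_j|i-j|^{-\alpha}x_ix_j$ reproduces the interactions between nodes. It also contains a multiple of the square of each node variable, which we subtract from the one-site term. Put the one-site terms and the vertical couplings on the central sites of the tracks. Vertical couplings then have length less than $m$. Tie consecutive sites of each track, which are at distance $m$, and apply (R2).
\end{proof}

The second use of Lemma \ref{lem:charge} removes the band matrix. No ties can be added after that, so the power law itself has to keep the copies equal.

\begin{lem}\label{lem:pure}
There is an encoding with $J_{ij}=c_ic_j|t_i-t_j|^{-\alpha}$, where the $t_i$ are distinct positive integers, $|c_i|\ge1$, and all $t_i$ and $c_i$ are moderate.
\end{lem}

\begin{proof}
Start from Lemma \ref{lem:layers} and put $c_*=1+\max|c_i|$. Apply Lemma \ref{lem:charge} to $c_i/c_*$ and $A/c_*^2$, with $\varrho=\delta_0$. Take $M$ of order $N^{1/3}(\log N)^C$, with $C$ so large that the lemma applies and $c_*^2(4/5)^M\le(2nq)^{-2}$. Multiplying the measures by $\sqrt2c_*$ and using (R1), we obtain an encoding with $J_{ij}=I(\mu_i,\mu_j)$. Each $\mu_i$ is supported on $h\mathbb{Z}\cap[i-1/8,i+1/8]$ and has total variation at most a moderate $R\ge1$.

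Let $\eta\in(0,1)$, and let $Q,L$ be positive integers with $8Q\le L$ and $L$ divisible by $4M^3$. Define $\mu_i'$ on the \emph{chain} $\{i+l/L:|l|\le L/4\}$ as follows. Spread each atom of $\mu_i$ evenly over $Q$ consecutive sites, starting at its own. Then add the mass $(-1)^l\eta$ at site $l$. An alternating sum of monotone positive terms is bounded by its largest term, so
$$
|\hat\mu'_j(\xi)-\hat\mu_j(\xi)|\le(\eta+RQ|\xi|/L)e^{j\xi+|\xi|/4}.
$$
Both transforms are bounded by $2Re^{j\xi+|\xi|/4}$. By \eqref{eq:laplace},
$$
|I(\mu'_i,\mu'_j)-I(\mu_i,\mu_j)|\le CR(\eta+RQ/L).
$$
Choose $1/\eta$ large, then $Q$ large, and then $L$ large, so that this error is within the tolerance of (R1).

Put a copy of $x_i$ on each site of chain $i$. Let $\En'$ consist of the power-law couplings between sites of different chains, together with the one-site terms, each placed on one copy. Then
\begin{equation}\label{eq:cross}
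\max|\En'|\le Cn^2q^2L^2+\sum_i\max|U_i|.
\end{equation}
Within one chain, write $z_l$ for the copies and $e_l$ for the masses. The quadratic form
$$
\mathcal{T}(z)=-\frac{L^\alpha}2\sum_{l<l'}e_le_{l'}|l-l'|^{-\alpha}(z_l-z_{l'})^2
$$
has exactly the power-law couplings, and it vanishes when the copies agree. We show that it is large otherwise.

Put $\mathcal{D}_k=\sum_l(z_l-z_{l+k})^2$, summing over pairs in the chain. By the Cauchy--Schwarz inequality, for $k\ge2$,
$$
\mathcal{D}_k\le k^2\mathcal{D}_1,\qquad \mathcal{D}_k\le\frac k{k-1}\mathcal{D}_{k-1}+k\mathcal{D}_1.
$$
As $\alpha>3$, the second bound gives $k^{-\alpha}\mathcal{D}_k\le(k-1)^{-\alpha}\mathcal{D}_{k-1}+k^{-2}\mathcal{D}_1$. Use this for even $k\ge4$, and the first bound for $k=2$, to get
$$
\sum_{k\ge1}(-1)^{k+1}k^{-\alpha}\mathcal{D}_k\ge\Big(\frac12-\sum_{j\ge2}\frac1{4j^2}\Big)\mathcal{D}_1\ge\frac13\mathcal{D}_1.
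$$
We have $e_l=(-1)^l\eta(1+\varepsilon_l)$ with $|\varepsilon_l|\le R/(Q\eta)\le1/2$. Hence, for large $Q$,
$$
\mathcal{T}(z)\ge\frac{\eta^2L^\alpha}2\Big(\frac13-\frac{3R}{Q\eta}\sum_{k\ge1}k^{2-\alpha}\Big)\mathcal{D}_1\ge\frac{\eta^2L^\alpha}8\mathcal{D}_1.
$$
If the copies disagree, then $\mathcal{D}_1\ge1$. For large $L$, the last bound then exceeds $1+\max|\En'|$, by \eqref{eq:cross}. By (R1) and (R2), twice the sum of $\En'$ and the forms $\mathcal{T}$ of all chains is an encoding. Rescaling by $L$ makes the positions positive integers. It also makes every mass at least $\eta L^{\alpha/2}/2\ge1$ in modulus.
\end{proof}

We now turn to the process $Z$. The constant $c_H$ below is proportional to $\sin(\pi H)$, so the interaction disappears in the Markovian case.

\begin{lem}\label{lem:prec}
Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_n)$ and let $P=\Sigma^{-1}$. The eigenvalues of $\Sigma$ lie in $[c,n^3]$. Moreover, there is a $c_H>0$ such that, for $i\ne j$ and $n/3\le j\le2n/3$,
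$$
\big|P_{ij}-c_H|i-j|^{-\alpha}\big|\le C(|i-j|^{-4}+n^{-1/2}).
$$
\end{lem}

\begin{proof}
The trace of $\Sigma$ is at most $n^3$. For the lower bound, fix a smooth $v_0$ supported in $(-1/2,1/2)$ with $v_0(0)=1$. Given $x\in\mathbb{R}^n$, put
$$
v=\sum_jx_jv_0(\cdot-j),\qquad f(t)=\frac1{\Gamma(1+H)\Gamma(1-H)}\int_{-\infty}^t(t-s)^{-H}v''(s)\,ds.
$$
Then $f$ vanishes on $(-\infty,0]$ and $K*f=v$. The Fourier multiplier taking $v$ to $f$ has modulus $|\omega|^{1+H}/\Gamma(1+H)$, so $\|f\|_{L^2}\le C|x|$. Consequently
$$
|x|^2=\int_0^\infty f(s)\sum_jx_jK(j-s)\,ds\le C|x|(x^\top\Sigma x)^{1/2}.
$$

Let $F(\omega)=\Gamma(1+H)^2\sum_{k\in\mathbb{Z}}|\omega+2\pi k|^{-2-2H}$, and let $p_k$ be the Fourier coefficients of $1/F$. The periodic function
$$
\Gamma(1+H)^2/F(\omega)-|2\sin(\omega/2)|^{2+2H}
$$
is smooth away from $2\pi\mathbb{Z}$, and its $l$-th derivative is $\mathcal{O}(|\omega|^{4+2H-l})$ near zero. It is therefore of class $C^4$. The Fourier coefficients of $|2\sin(\omega/2)|^{2+2H}$ are the fractional difference weights
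$$
\frac{\Gamma(3+2H)\sin(\pi H)}\pi\,\frac{\Gamma(|k|-1-H)}{\Gamma(|k|+2+H)}.
$$
It follows that $p_k=c_H|k|^{-\alpha}+\mathcal{O}(k^{-4})$ with $c_H>0$. Since $\sum_kk^2|p_k|<\infty$ and $1/F(\omega)=o(\omega^2)$, we also have $\sum_kk^lp_k=0$ for $l=0,1,2$.

Put $\phi(s)=\sum_kp_kK(k-s)$. For $s\le-1$, subtract from $K(k-s)$ its Taylor polynomial of degree two in $k$. This leaves the sum unchanged, so
$$
|\phi(s)|\le C|s|^{H-3}\sum_{|k|\le|s|/2}|k|^3|p_k|+C|s|^{H-2}\sum_{|k|>|s|/2}k^2|p_k|\le C|s|^{-2-H}.
$$
Next, for $l\in\mathbb{Z}$,
\begin{equation}\label{eq:biorth}
\int_{\mathbb{R}}K(l-s)\phi(s)\,ds=\frac1{2\pi}\int_{\mathbb{R}}\frac{\Gamma(1+H)^2|\omega|^{-2-2H}}{F(\omega)}e^{\mathrm{i}l\omega}d\omega=\mathbf{1}_{\{l=0\}}.
\end{equation}
To justify the first equality, replace the outer kernel by $K(t)e^{-\varepsilon t}$ and the kernel in $\phi$ by $K(t)e^{-\varepsilon't}$, and apply Parseval's identity. The transform of $K(t)e^{-\varepsilon t}$ is $\Gamma(1+H)(\varepsilon+\mathrm{i}\omega)^{-1-H}$. Dominated convergence applies on both sides as $\varepsilon'\to0$ and then $\varepsilon\to0$. The second equality follows by periodization.

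For $1\le i\le n$ and $n/3\le j\le2n/3$,
$$
\sum_{l=1}^n\Sigma_{il}p_{l-j}=\int_0^iK(i-s)\Big\{\phi(s-j)-\sum_{l>n}p_{l-j}K(l-s)\Big\}ds.
$$
The inner sum is $\mathcal{O}(n^{-2-H})$, and $\int_{-\infty}^0K(i-s)|\phi(s-j)|\,ds\le C/n$. By \eqref{eq:biorth}, the right side is $\mathbf{1}_{\{i=j\}}+\mathcal{O}(1/n)$. The vector of errors has Euclidean norm $\mathcal{O}(n^{-1/2})$. Multiplying by the bounded matrix $P$ gives $P_{ij}=p_{i-j}+\mathcal{O}(n^{-1/2})$.
\end{proof}

\begin{lem}\label{lem:site}
There are moderate integers $n\ge N$ and $\tau\ge1$, moderate frequencies $\omega_{j,l}\ge0$, and phases $\vartheta_{j,l}\in[0,1)$ with the following property. The probability density on $\Theta$ proportional to
\begin{equation}\label{eq:trig}
\theta\mapsto\E\Big[\exp\Big\{\sum_{j=1}^n\sum_{l=1}^\tau\cos(\omega_{j,l}\theta Z_j-2\pi\vartheta_{j,l})\Big\}\Big]
\end{equation}
has mean $1-o(1)$ if $\Phi$ is satisfiable, and mean $1/2+o(1)$ otherwise, as $N\to\infty$.
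\end{lem}

\begin{proof}
Place variable $i$ of Lemma \ref{lem:pure} at the site $\lceil n/3\rceil+L_0t_i$. Choose $L_0$ large and then $n$ large. By Lemma \ref{lem:prec}, the entry of $L_0^\alpha P/c_H$ at two such sites is
$$
|t_i-t_j|^{-\alpha}+\mathcal{O}(L_0^{\alpha-4}+L_0^\alpha n^{-1/2}).
$$
Since $\alpha<4$, rule (R1) applies. Give all other sites in $\{1,\dots,n\}$ the range $\{0\}$, and compensate for the diagonal of $P$ in the one-site terms. After multiplication by a large $\Lambda$, we have an energy
$$
\En(x)=\mathcal{Q}(x)+\sum_{j=1}^nU_j(x_j),\qquad \mathcal{Q}(x)=\frac12\sum_{i,j}P_{ij}a_ia_jx_ix_j,
$$
such that $\En/\Lambda$ is an encoding and $|a_j|\ge\sqrt\Lambda$. For $x\ne0$ we have $n\le\Lambda/(2n^3)\le\mathcal{Q}(x)\le R\Lambda$, where $R$ is moderate and independent of $\Lambda$.

Write $\mathcal{N}$ for a Gaussian density, and set
$$
\Psi_j(v)=\sum_{z\in\mathsf{S}_j}e^{-U_j(z)}\mathcal{N}(v;a_jz,\sigma^2).
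$$
Gaussian convolution gives
$$
\E\Big[\prod_j\Psi_j(\theta Z_j)\Big]=\sum_xe^{-\sum_jU_j(x_j)}\,\mathcal{N}\big((a_jx_j)_j;0,\theta^2\Sigma+\sigma^2\mathrm{Id}\big).
$$
Because $\Sigma\ge c\,\mathrm{Id}$, deleting $\sigma^2\mathrm{Id}$ changes the logarithm of each term by at most $C\sigma^2(n+R\Lambda)$. Choose $1/\sigma$ large. Up to a constant, and a factor $1+o(1)$ that is uniform in $\theta$, the expectation is then $\sum_xw_x(\theta)$, where
$$
w_x(\theta)=\theta^{-n}\exp\{-\En(x)-(\theta^{-2}-1)\mathcal{Q}(x)\}.
$$

If $\Phi$ is unsatisfiable, then $\sum_{x\ne0}w_x\le(q+1)^ne^{-\Lambda}w_0=o(1)w_0$. The density proportional to $w_0=\theta^{-n}$ has mean $1/2+\mathcal{O}(1/n)$.

Suppose that $\Phi$ is satisfiable. For $x\ne0$ we have $(\log w_x)'\ge n$, so the density proportional to $w_x$ has mean at least $1-1/n$. Since $\theta^{-2}-1\le6(1-\theta)$ on $\Theta$, a minimizer of $\En$ satisfies $\int_\Theta w_x\ge ce^\Lambda/(R\Lambda)$. In comparison, $\int_\Theta w_0\le2^n$ is negligible. So the mixture has mean $1-o(1)$.

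It remains to replace $\log\Psi_j$ by a sum of cosines. There is a moderate $R_0$ with $\log\Psi_j\le R_0$ and $\E[\prod_j\Psi_j(\theta Z_j)]\ge e^{-R_0}$; for the latter bound, keep only the term $x=0$. Restrict $\log\Psi_j$ to $[-R_1,R_1]$ and extend it by reflection to a function of period $4R_1$. This changes the expectation by at most
$$
e^{nR_0}\,\mathbb{P}\Big(\max_j|Z_j|>R_1\Big)\le2n\exp\{nR_0-R_1^2/(2n^2)\},
$$
which is $o(e^{-R_0})$ for large $R_1$.

The periodic function has moderate supremum and Lipschitz norms. A Fej\'er mean of moderate order therefore approximates it uniformly to within $n^{-2}$. Drop the constant term of this mean, and split every other term into cosines of amplitude at most $2$. By the identity $2\cos s\cos u=\cos(u+s)+\cos(u-s)$, each of these is a sum of two cosines of amplitude one. Finally, pad with terms of frequency zero so that each site has $\tau$ terms. These operations change the normalized density by a uniform factor $1+o(1)$.
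\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\emph{The data.} Take the quantities of Lemma \ref{lem:site}, choose a large integer $L>\tau$, and put $T=(n+1)L$. Set
$$
y_{jL+l}=(\omega_{j,l}L^{-H-1/2},\vartheta_{j,l})\qquad(1\le j\le n,\ 1\le l\le\tau),
$$
and $y_t=(0,0)$ at all other times. Round all coordinates down to multiples of $T^{-2}$. Observations with frequency zero contribute only a constant to the likelihood.

The process $Z'_s=L^{-H-1/2}Z_{Ls}$ has the same law as $Z$. Also $\E[(Z_{s+u}-Z_s)^2]\le Cu^{2H+1}$. Fix $\theta$. Up to a constant, the log-likelihood is a sum of $n\tau$ cosines. The argument of each differs from $\omega_{j,l}\theta Z'_j-2\pi\vartheta_{j,l}$ by a Gaussian variable with mean $\mathcal{O}(T^{-2})$ and standard deviation at most
$$
C\omega_{j,l}(\tau/L)^{H+1/2}+T^{-1}.
$$
For large $L$, all these differences are at most $1/(n^2\tau)$ in modulus, except on an event of probability at most $e^{-3n\tau}$. Both sums of cosines lie in $[-n\tau,n\tau]$. Hence the marginal likelihood of $\theta$ equals \eqref{eq:trig}, up to a constant and a uniform factor $1+o(1)$. We conclude that $T$ is moderate and
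\begin{equation}\label{eq:gap}
\E_\pi[\theta]=\begin{cases}1-o(1)&\text{if $\Phi$ is satisfiable,}\\ 1/2+o(1)&\text{otherwise.}\end{cases}
\end{equation}

\emph{The time needed to construct the data.} Every real number in the construction is needed only to an absolute accuracy whose reciprocal is moderate. The values of $B_k$ are finite sums of powers, by \eqref{eq:laplace}, and so can be computed in moderate time.

We find the polynomial $\psi$ in Lemma \ref{lem:charge} by exhaustive search. Consider the polynomials of degree at most $D$ with $\|\psi\|\le1$ and coefficients in $M^{-4M}\mathbb{Z}$. Among those with $\max_{k\le D}|B_k(\psi,\psi)|\le M^{-3M}$, choose one for which the smallest singular value of $\mathcal{L}$ is within a factor $2$ of the best. By \eqref{eq:Bbound}, a rounding of the exact $\psi$ passes the test with room to spare, so the chosen polynomial satisfies the conclusion of Step 2. Step 3 then applies with an additional error of at most $\gamma_1M^{-3M}\le M^{4-M}$, which the lemma allows. There are $M^{CMD}\le\exp\{N^{2/3}(\log N)^C\}$ candidates, and the lemma is used $m+1$ times.

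The other operations are finite sums, evaluations of elementary functions, linear algebra with moderate condition numbers, the contraction \eqref{eq:fixed}, and one-dimensional integrals with moderate H\"older bounds. The integrals give $\Sigma$ and the Fourier coefficients of the periodic functions. All these operations take moderate time. The data can therefore be constructed from $\Phi$ in time $2^{o(N)}$.

\emph{Conclusion.} We have $\log T\le N^{1/3}(\log N)^{C_2}$ for a constant $C_2$. Take $a>3C_2$. An algorithm with the stated cost then runs on these data in expected time $2^{o(N)}$. If its MSE is at most $\epsilon^2$, the average of $k$ independent runs has bias at most $\epsilon<1/4$ and variance at most $\epsilon^2/k$. By \eqref{eq:gap} and Chebyshev's inequality, for a suitable constant $k$, comparing this average with $3/4$ decides $\Phi$ with probability at least $9/10$. Stopping after ten times the bound on the expected running time adds at most $1/10$ to the error probability. This contradicts Assumption \ref{ass:eth}.
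\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Constants may now also depend on $C_g$. The first lemma is a standard construction (see \cite{bm}), included to record the size of the weights.

\begin{lem}\label{lem:soe}
For $H\in(0,1/2)$ and $T\ge2$, the bounds \eqref{eq:soe} can be met with $\ell\le C(\log T)^2$.
\end{lem}

\begin{proof}
We have
$$
t^H=\frac H{\Gamma(1-H)}\int_{\mathbb{R}}(1-e^{-te^u})e^{-Hu}du.
$$
On the strip $|\mathrm{Im}\,u|\le\pi/4$ the integrand is analytic and bounded by $\min\{te^{\mathrm{Re}\,u},2\}e^{-H\mathrm{Re}\,u}$. For an analytic function that decays uniformly in this strip and has $L^1$ norm at most $R$ on each horizontal line, the trapezoidal rule with step $h$ has error at most $2R/(e^{\pi^2/(2h)}-1)$ \cite[Theorem 5.1]{tw}. Here $R\le CT^H$. Take $h=c/\log T$ and discard the nodes with $|u|>C\log T$. For suitable constants, each of the two errors is at most $T^{-4}/2$. There remain $\mathcal{O}((\log T)^2)$ exponentials, including the constant one, and their weights have total modulus at most $T^C$.
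\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The entries of $\mathsf{D}$ and $\mathsf{R}$ are bounded by one, so those of $\bar X_t$ are bounded by $T(\ell T+1)$. Hence $(\bar\theta,\bar X_t)$ and $\bar\eta_t$ each take at most $T^{C\ell}$ values, and Step 2 of Algorithm \ref{alg:is} costs $T^{C\ell}$. With binary search in the tables, each sample costs $T^C$.

Let $\mathcal{G}$ be the event that, for every $t\le T$, all entries of $\eta_t$ lie in $[-T,T]$ and $|Z_t-b^\top X_t|\le T^{-2}$. By \eqref{eq:soe}, the centred Gaussian variable $Z_t-b^\top X_t$ has variance at most $T^{-7}$. Thus
$$
\mathbb{P}(\mathcal{G}^c)\le2T(\ell+1)e^{-T^2/2}.
$$
On $\mathcal{G}$, induction shows that the entries of $X_t-\bar X_t$ are bounded by $t(\ell+1)\delta$. Choosing the exponent in $\delta=T^{-C}$ large enough gives $|V_t-\bar V_t|\le2T^{-2}$ on $\mathcal{G}$.

By Assumption \ref{ass:g}, we have $|\log\varpi|\le2C_g/T$ on $\mathcal{G}$. Everywhere, $|\log\varpi|\le2C_gT$ and $d\mathbb{Q}/d\mathbb{P}\le e^{2C_gT}$. Therefore
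\begin{equation}\label{eq:weights}
\E_{\mathbb{Q}}[\varpi^2+\varpi^{-2}]\le C,\qquad \E_{\mathbb{Q}}|\varpi-1|\le C/T.
\end{equation}
In particular $\E_{\mathbb{Q}}[\varpi]\ge c$, by Jensen's inequality. The posterior has density proportional to $\varpi$ with respect to $\mathbb{Q}$. For $|\varphi|\le1$, self-normalized importance sampling with $n$ samples has MSE at most $4\E_{\mathbb{Q}}[\varpi^2]/(n\E_{\mathbb{Q}}[\varpi]^2)$ \cite[Theorem 2.1]{agapiou}. This is at most $C/n$, which proves the first statement.

By \eqref{eq:weights}, $|\E_\pi[\theta]-\E_{\mathbb{Q}}[\bar\theta]|\le C/T$, and Step 2 yields $\E_{\mathbb{Q}}[\bar\theta]$. The same estimates hold if $b$, $\mathsf{D}$ and $\mathsf{R}$ are replaced, in the definition of $\bar V$, by rational approximations of accuracy $T^{-C}$ with $C$ large. These approximations can be computed in polynomially many bit operations. So can the Gaussian cell probabilities and the values of \eqref{eq:g}, to relative accuracy $T^{-C}$. The backward recursion only adds and multiplies positive numbers, so floating-point arithmetic with polynomially many digits suffices. This proves the second statement. When $H=0$ we have $\ell=1$, which gives the last claim.
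\end{proof}

\end{document}
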